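# Superexponential minibatch sizes in unregularized Kernel GAN training

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel GANs train a generator by minimizing a kernel estimate of the Jensen-Shannon Divergence (JSD) on minibatches. We ask how large the minibatches must be in high dimension $k$, when the expected objective is minimized over all generators without the additive regularizer. For mixtures of spherical Gaussians with variances in a fixed range and means of norm $O(\sqrt k)$, an RBF kernel estimates the JSD from $(Ck)^{k/4}$ samples. Training can require the square of this number, up to a factor $e^{O(k)}$. We construct a two-component mixture on which, for every bandwidth and every batch size between a constant and $(ck)^{k/2}$, optimal generators drop a mode carrying 99% of the data. The bound is sharp: $(Ck)^{k/2}$ suffices for the whole class. If one component is a point mass, the mode is dropped at every sufficiently large batch size. A lower bound $(k/(70\log k))^{k/2}$ holds for every non-negative, radial, positive definite kernel that passes two weak accuracy checks on standard normal data.

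## 1 INTRODUCTION

Generative Adversarial Networks (GANs) [1] minimize the JSD with the help of a trained discriminator. Sinn and Rawat [2] replace this discriminator by a ratio of kernel density estimates. Their Theorem 2.6 shows, for compactly supported kernels and a positive regularizer, that the resulting Kernel GAN objective converges at each fixed generator. Their experiments use RBF kernels, or sums of them, and no regularizer. They report good results on a planar mixture of Gaussians and on MNIST, but difficulties on color images. They leave the choice of kernels and of annealing schedules for the bandwidth as open problems.

Training needs more than convergence at fixed generators, because the optimizer can select a generator at which the estimate is wrong. We determine how much more it needs in high dimension.

**Our contributions.** All results concern the expected minibatch objective without regularizer, minimized over all generators.

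- First, for sums of a fixed number of RBF kernels, we construct a Gaussian mixture on which no choice of bandwidths avoids mode dropping at batch sizes $n_0\le n\le(ck)^{k/2}$.
- Second, we prove nearly the same bound for all non-negative, radial, positive definite kernels that are roughly accurate on standard normal data.
- Finally, on a class of Gaussian mixtures containing these examples, we show that $(Ck)^{k/4}$ samples suffice for estimation and $(Ck)^{k/2}$ for training.

**Related work.** The closest observations are empirical. Appendix A.4 of [2] shows a collapsed generator beating an ideal one at large bandwidths. Theis et al. [3] find that Parzen window scores can rank a $k$-means model above the true distribution. Our lower bounds also cover the small bandwidths at which the density estimates are accurate.

Arora et al. [4] show that the JSD does not generalize from polynomially many samples, and Li and Malik [5] discuss the inconsistency of its unsmoothed empirical version. Bellemare et al. [6] and Bińkowski et al. [7] study the bias of Wasserstein and other adversarial losses on minibatches. The rapid growth of the sample size needed for kernel density estimation is classical [8]. Franz et al. [9] use a related log-ratio of kernel estimates, but with a stop-gradient, to which our results do not apply. We know of no earlier sharp batch-size bound for the minimizers of such an objective.

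One of our tools, Lemma A.2, is a weighted form of the fact that magnitude bounds diversity for positive definite similarities, due to Leinster and Meckes [10].

**Outline of this paper.** Section 2 states and discusses the results, and Section 3 concludes. All proofs are in the Appendix.

## 2 THEORETICAL ANALYSIS

### 2.1 Preliminaries

A **kernel** is a continuous, integrable, even, positive definite function $K:\mathbb R^k\to[0,\infty)$ with $K(0)>0$. In particular $K\le K(0)$. The bandwidth is regarded as part of $K$. Write $KQ(x)=\int K(x-y)\,Q(dy)$, and let $\gamma_\lambda$ denote both $N(0,\lambda I)$ and its density.

Let $P$ be the data distribution and $Q$ the distribution of the generator's output. Let $P_n,Q_n$ be the empirical distributions of independent iid samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. The objective of [2], with regularizer $\varphi=0$, is

$$K_n=\int\log\frac{KP_n}{KP_n+KQ_n}\,dP_n+\int\log\frac{KQ_n}{KP_n+KQ_n}\,dQ_n .$$

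It is unchanged if $K$ is multiplied by a constant. With fresh minibatches, Algorithm 1 of [2] is stochastic gradient descent on

$$L_n(P,Q):=\mathbb E[K_n].$$

Throughout, $B=\{x:|x|\le2\sqrt k\}$, so that $\gamma_1(B)\to1$ as $k\to\infty$. We say that **training drops $B$ at level $\delta$** if

$$\inf_{Q:\,Q(B)\ge\delta}L_n(P,Q)>\inf_QL_n(P,Q).$$

Every minimizing sequence then eventually has $Q(B)<\delta$. Since $L_n$ is weakly continuous in $Q$, this also holds within any weakly dense class of generators, such as those with smooth bounded densities.

For $0<\tau\le1$ and $D>0$, let $\mathcal M(\tau,D)$ be the class of all mixtures of distributions $N(\mu,\lambda I)$ with $\tau\le\lambda\le1$ and $|\mu|\le D\sqrt k$. The **RBF kernel** with bandwidth $\sigma$ is $e^{-|x|^2/2\sigma^2}$.

### 2.2 Estimating the Divergence

As a benchmark, we give a quantitative counterpart of Theorem 2.6 in [2].

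**Theorem 2.1.** *Given $\delta,\tau,D$, there are $\eta,C>0$ such that the following holds in every dimension. For the RBF kernel with $\sigma^2\le\eta/\sqrt k$, and for $n\ge(C/\sigma^2)^{k/2}$,*

$$\mathbb E\,\big|K_n-\big(2\,\mathrm{JSD}(P,Q)-\log4\big)\big|\le\delta\qquad\text{for all }P,Q\in\mathcal M(\tau,D).$$

Taking $\sigma^2=\eta/\sqrt k$ shows that $(C'k)^{k/4}$ samples suffice.

### 2.3 Kernel GAN Training – RBF Kernels

We allow sums of RBF kernels:

(A1) $K(x)=\frac1m\sum_{l=1}^me^{-|x|^2/2\sigma_l^2}$, with arbitrary bandwidths $\sigma_l>0$.

**Theorem 2.2.** *There is an absolute constant $\tau_0>0$ with the following property. For $\delta\in(0,1)$ and $m\ge1$ there are $\omega\in(0,\delta/2)$ and $D,c,k_0,n_0>0$ such that the following holds. Let $k\ge k_0$, $n\ge n_0$ and*

$$P=(1-\omega)\,N(0,I)+\omega\,N(\mu,\tau I),\qquad 0\le\tau\le\tau_0,\quad|\mu|\ge D\sqrt k .$$

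*Suppose (A1) holds, and that*

$$n\le(ck)^{k/2}\qquad\text{or}\qquad\max_l\sigma_l^2\ge\frac{\tau}{ck}.$$

*Then $P(B)\ge1-\delta$, but training drops $B$ at level $\delta$.*

The distribution $P$ depends neither on $n$ nor on the bandwidths. So the conclusion holds even if the bandwidths are tuned with knowledge of $P$, and it holds at every stage of an annealing schedule. For $\tau=0$ the second condition is automatic, and no batch size $n\ge n_0$ helps.

Informally, the mechanism is curvature. Suppose a generator puts its mass on a thin sphere of radius $\sqrt{\lambda k}$, inside a mode of variance $\lambda$. Its kernel density estimate peaks slightly inside the sphere. On the sphere itself, where the objective evaluates it, the estimate is too low by a factor of roughly $e^{-k\sigma^2/8\lambda}$. The generated samples therefore appear more real than the data. This reward is largest in the narrowest mode, and it becomes negligible only when $\sigma^2$ is of order $\lambda/k$. At such bandwidths, samples have no neighbors unless $n$ is about $k^{k/2}$.

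### 2.4 Kernel GAN Training – General Kernels

We now let the kernel depend arbitrarily on $k$, $n$ and $P$, subject to the following assumptions:

(A2) $K$ is radial and $\int K=1$.

(A3) $\|K\gamma_1-\gamma_1\|_{L^1}\le1$.

(A4) $L_n(\gamma_1,\gamma_1)\le-1$.

Assumption (A2) admits normalized Laplace and Matérn kernels, arbitrary integrable mixtures of RBF kernels, and compactly supported Wendland kernels. Assumption (A3) says that the bias of the density estimate on standard normal data is at most half its trivial bound. Assumption (A4) says that the objective roughly recognizes a perfect generator, whose ideal value is $-\log4\approx-1.39$.

**Theorem 2.3.** *For $\delta\in(0,1)$ there is $k_0$ such that the following holds for $k\ge k_0$. Let*

$$P=\tfrac12N(0,I)+\tfrac12N(\mu,I/8),\qquad|\mu|\ge4\sqrt k .$$

*If (A2)–(A4) hold and $n\le\big(k/(70\log k)\big)^{k/2}$, then training drops $B$ at level $\delta$.*

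By Theorem 2.1 and its proof, kernels satisfying (A2)–(A4) exist once $n\ge(Ck)^{k/4}$.

### 2.5 A Matching Upper Bound

Let $\beta(P,Q)$ be the supremum of $\int\psi\,d(P-Q)$ over 1-Lipschitz functions with $|\psi|\le1$.

**Theorem 2.4.** *Given $\delta,\tau,D$, there are $\eta,C>0$ such that the following holds in every dimension. Use the RBF kernel with $\sigma^2=\eta/k$, and let $n\ge(Ck)^{k/2}$ and $P\in\mathcal M(\tau,D)$. Then every distribution $Q$ with $L_n(P,Q)\le L_n(P,P)+\delta^2/16$ satisfies $\beta(P,Q)\le\delta$.*

Consider the mixture of Theorem 2.2 with fixed $\tau>0$ and $|\mu|=D\sqrt k$. Its critical batch size is therefore $k^{k/2}e^{O(k)}$. Below this threshold, optimal generators miss almost all of the data. Above it, they are accurate at unit resolution.

## 3 CONCLUSIONS

For unregularized Kernel GANs with RBF kernels, learning a mixture of two Gaussians can require batches of size $k^{k/2}e^{O(k)}$, and this size suffices. Tuning the bandwidth does not improve the exponent, and neither does any radial kernel satisfying (A3) and (A4).

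The results concern global optima in large dimension, and the constants are far from optimized. They leave open: 1) kernels that are not radial or not positive definite; 2) positive regularizers and the learned features of Section 3.2 in [2]; 3) how far limited generator capacity, or the training dynamics, can keep a generator away from these optima.

## References

[1] I. Goodfellow et al. Generative adversarial nets. NIPS, 2014.

[2] M. Sinn and A. Rawat. Non-parametric estimation of Jensen-Shannon Divergence in Generative Adversarial Network training. arXiv:1705.09199.

[3] L. Theis, A. van den Oord and M. Bethge. A note on the evaluation of generative models. arXiv:1511.01844.

[4] S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). arXiv:1703.00573.

[5] K. Li and J. Malik. On the implicit assumptions of GANs. arXiv:1811.12402.

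[6] M. Bellemare et al. The Cramér distance as a solution to biased Wasserstein gradients. Preprint, 2017.

[7] M. Bińkowski, D. Sutherland, M. Arbel and A. Gretton. Demystifying MMD GANs. ICLR, 2018.

[8] B. Silverman. *Density Estimation for Statistics and Data Analysis.* Chapman and Hall, 1986.

[9] L. Franz, S. Hoffmann, T. Weiland, B. Schölkopf and G. Martius. Drifting fields are not conservative. arXiv:2604.06333.

[10] T. Leinster and M. Meckes. Maximizing diversity in biology and beyond. *Entropy* 18, 2016.

[11] G. Watson. *A Treatise on the Theory of Bessel Functions.* Cambridge University Press, 1944.

## A.1: Auxiliary results

Put $\varepsilon=K(0)/n$ and $\langle\nu,K\nu'\rangle=\int K\nu'\,d\nu$. Write $-L_n(P,Q)=\Gamma(Q)=F(Q)+S(Q)$, where

$$F(Q)=\mathbb E\int\log\Big(1+\frac{KQ_n}{KP_n}\Big)dP_n,\qquad S(Q)=\mathbb E\int\log\Big(1+\frac{KP_n}{KQ_n}\Big)dQ_n .$$

Training maximizes $\Gamma$. Let $\Gamma^*=\sup_Q\Gamma(Q)$.

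**Lemma A.1.** *Up to additive errors of at most $\log4$,*

$$F(Q)\approx\int\log\Big(1+\frac{KQ}{KP+\varepsilon}\Big)dP,\qquad S(Q)\approx\int\log\Big(1+\frac{KP}{KQ+\varepsilon}\Big)dQ .$$

*Moreover, $\mathbb E[1/KP_n(X_1)\mid X_1]\le1/KP(X_1)$.*

*Proof.* Normalize $K(0)=1$. Let $T$ be a sum of independent $[0,1]$-valued variables with means $a_i$. By convexity,

$$\mathbb E\frac1{1+T}=\int_0^1\mathbb E\,t^T\,dt\le\int_0^1\prod_i\big(1-(1-t)a_i\big)\,dt\le\frac{1-e^{-\mathbb ET}}{\mathbb ET}\le\frac2{1+\mathbb ET}.$$

For $n-1$ equal means $a$, the second integral is at most $1/(na)$. This gives the last claim.

By Jensen's inequality, $\log(1+\mathbb ET)-\mathbb E\log(1+T)\in[0,\log2]$. Condition on $Y_1$, and apply this with $1+T=nKQ_n(Y_1)$ and with $1+T=n(KQ_n+KP_n)(Y_1)$. This gives the formula for $S$ within $\log2$, with $1+(n-1)KQ$ in place of $1+nKQ$. These two quantities differ by a factor of at most 2. The case of $F$ is symmetric. □

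**Lemma A.2.** *For every finite measure $\nu$ and every distribution $Q$, $\int(K\nu)^2/KQ\;dQ\le\langle\nu,K\nu\rangle$.*

*Proof.* For $t>0$ let $h=K\nu/(KQ+t)$ and $J=\langle hQ,K\nu\rangle$. Since $2h(x)h(y)\le h(x)^2+h(y)^2$,

$$\langle hQ,K(hQ)\rangle\le\int h^2\,KQ\,dQ\le J.\tag{1}$$

Positive definiteness and Cauchy–Schwarz give $J^2\le J\langle\nu,K\nu\rangle$. Let $t\downarrow0$. □

For bounded $f\ge0$ and a Borel set $E$, let $R(f,E)$ be the supremum of all $t\ge0$ such that some distribution $Q$ on $E$ satisfies $f\ge t(KQ+\varepsilon)$ $Q$-almost everywhere. Write $R(f)=R(f,\mathbb R^k)$. For every distribution $Q$, conditioning on the event below shows that

$$Q\{x\in E:\ f\ge t(KQ+\varepsilon)\}\le R(f,E)/t.\tag{2}$$

Hence $R$ is subadditive in $E$, and $R(\max(f,g),E)\le R(f,E)+R(g,E)$. Also, by definition and by Lemma A.2,

$$R(f,E)\le\sup_Ef/\varepsilon,\qquad R\big((K\nu)^2\big)\le\langle\nu,K\nu\rangle.\tag{3}$$

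**Lemma A.3.** *Let $\ell(E)=\log(1+R(KP,E))$ and $q=Q(B)$. Then*

$$S(Q)\le q\,\ell(B)+(1-q)\,\ell(\mathbb R^k)+2+\log4.$$

*Training drops $B$ at level $\delta$ whenever $\delta\,(\ell(\mathbb R^k)-\ell(B))>\sup F+5$.*

*Proof.* Put $a=KP/(KQ+\varepsilon)$. On $E$ we have $\log(1+a)\le\ell(E)+\log_+(a/R(KP,E))$. By (2), the last term has integral at most 1 over $E$. Use $E=B$ and $E=B^c$, together with Lemma A.1. The second claim follows because $\Gamma^*\ge\sup S\ge\ell(\mathbb R^k)-\log4$. □

Extend $F,S,\Gamma$ to measures $tQ$, $0\le t\le1$, by deleting each $Y_j$ independently with probability $1-t$. The remaining points keep their weight $1/n$.

**Lemma A.4.** *Let $K(0)=1$, $U=nKP_n(X_1)$ and $W=nKQ_n(X_1)$. Then*

$$\Gamma(tQ)\le\Gamma(Q)-(1-t)\,\mathbb E\frac W{U+W}.$$

*Proof.* Jensen's inequality over the deletions, followed by concavity, gives

$$F(tQ)\le\mathbb E\log(1+tW/U)\le F(Q)-(1-t)\,\mathbb E\frac W{U+W}.$$

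It remains to show that $S(tQ)$ is non-decreasing in $t$. Fix the data and a point $Y_1=y$ in the support of $Q$. Put $b=nKP_n(y)$ and $\psi(a)=\int(1-e^{-aK(y-y')})\,Q(dy')$. We use the identity $\log(1+b/v)=\int_0^\infty e^{-av}(1-e^{-ab})\,da/a$. The conditional contribution to $S(tQ)$ is then

$$t\int_0^\infty e^{-a}(1-t\psi(a))^{n-1}\,\frac{1-e^{-ab}}a\,da=\frac1n\int_0^\infty h\,dH_t,$$

where $H_t=1-(1-t\psi)^n$ and $h(a)=(1-e^{-ab})/(a\,e^a\psi'(a))$.

Since $K\le1$, the function $e^a\psi'(a)$ is non-decreasing. Thus $h$ decreases to 0, and $\int h\,dH_t=\int H_t\,d(-h)$. This is non-decreasing in $t$. □

**Gaussian formulas.** Let $G(x)=e^{-|x|^2/2s}$. For $\lambda\ge0$ put

$$u_\lambda:=G\gamma_\lambda=\Big(\frac s{s+\lambda}\Big)^{k/2}e^{-|x|^2/2(s+\lambda)}.$$

Then $\sqrt{u_\lambda}=G\nu_\lambda$, where $\nu_\lambda$ is a multiple of $\gamma_{2\lambda+s}$. Direct integration gives $\sqrt{u_\lambda}\,\nu_\lambda=\rho_\lambda\gamma_{v_\lambda}$, where

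$$\rho_\lambda=\langle\nu_\lambda,G\nu_\lambda\rangle=\Big(\frac{4\lambda+4s}{4\lambda+3s}\Big)^{k/2},\qquad v_\lambda=(s+\lambda)\,\frac{4\lambda+2s}{4\lambda+3s}.$$

For $K=G$, (3) gives $R(u_\lambda)\le\rho_\lambda\le(4/3)^{k/2}$. Finally, for $\lambda>0$ and $b=s\lambda/(s^2+s\lambda+\lambda^2)$,

$$\int\frac{G(x-y)}{u_\lambda(x)}\,\gamma_\lambda(dx)=(1+b)^{k/2}e^{-b|y|^2/2\lambda}\le e^{b(k-|y|^2/\lambda)/2}.\tag{4}$$

For $\lambda=0$ the integral is at most 1.

The next lemma shows that concentric thin shells nearly attain $\rho_\lambda$.

**Lemma A.5.** *Let $K=G$, $r^2=kv_\lambda$ and $M=2+\lceil ks/(s+\lambda)\rceil$. Write $u_\lambda(r)$ for the value of $u_\lambda$ at radius $r$. Then*

$$R(u_\lambda)\ge\frac{\min\{\rho_\lambda,\ n\,u_\lambda(r)\}}{128M^2}.$$

*Proof.* Let $h=\sqrt{u_\lambda}$. The ball of radius $r$ has $\gamma_{v_\lambda}$-mass at least $1/2$. Partition it by the residue of $\lfloor\log h\rfloor$ modulo $M$. Choose a class $E$ of mass at least $1/(2M)$, and put $Q=\gamma_{v_\lambda}(\,\cdot\mid E)$.

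Let $(\xi,\xi')$ have the law $G(x-y)\nu_\lambda(dx)\nu_\lambda(dy)/\rho_\lambda$, and let $T=\log h(\xi')-\log h(\xi)$. Then

$$\int\frac{GQ}{u_\lambda}\,dQ\le\frac{4M^2}{\rho_\lambda}\,\mathbb E\big[e^T;\ \xi,\xi'\in E\big].$$

We have $2T=\langle\xi-\xi',\xi+\xi'\rangle/(2(s+\lambda))$. The two vectors are independent centered Gaussians, with coordinate variances at most $s$ and $2(2\lambda+s)$ respectively. Therefore

$$\mathbb E\,e^{2T}\le\Big(1-\frac{s(2\lambda+s)}{2(s+\lambda)^2}\Big)^{-k/2}\le e^{ks/(s+\lambda)}.$$

If $\xi,\xi'\in E$, then $T<1$ or $T>M-1$. Hence $\mathbb E[e^T;\xi,\xi'\in E]\le e+e^{1-M}\mathbb Ee^{2T}\le4$.

By Markov's inequality, $GQ\le32M^2u_\lambda/\rho_\lambda$ with $Q$-probability at least $1/2$. Also $\varepsilon\le u_\lambda/(nu_\lambda(r))$ on $E$. Now apply (2). □

## A.2: Proofs

**Proof of Theorem 2.1:** Let $s=\sigma^2\le1$ and normalize $K=\gamma_s$, so that $\varepsilon=(2\pi s)^{-k/2}/n$. Let $p,q$ be the densities of $P,Q$. For $f\in\{p,q,KP,KQ\}$,

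$$\Big(\int\sqrt f\Big)^2\le\int fe^{|x|^2/8}\int e^{-|x|^2/8}\le C_0^k,$$

with $C_0=C_0(D)\ge1$. It suffices to show that the error tends to 0 along any sequence of instances with $s\sqrt k\to0$ and $\varepsilon C_0^k\to0$.

By joint convexity of the $\chi^2$-divergence,

$$\int p^2/KP\le\big(1-s^2/(s+\tau)^2\big)^{-k/2}\to1.$$

So $\|KP-p\|_1\to0$. Since $\operatorname{Var}KP_n(x)\le\varepsilon KP(x)$, also $\mathbb E\|KP_n-KP\|_1\le\sqrt\varepsilon\int\sqrt{KP}\to0$. The same statements hold for $Q$.

Put $\hat p=KP_n(X_1)$ and $\hat q=KQ_n(X_1)$, and evaluate $p,q$ at $X_1$. The point $X_1$ contributes $\varepsilon$ to $\hat p$, and $\mathbb E\sqrt{\varepsilon/p}=\sqrt\varepsilon\int\sqrt p\to0$. All other points are independent of $X_1$. The $L^1$ bounds therefore give $\hat p/p\to1$ and $(\hat q-q)/p\to0$ in probability. Consequently $\log(1+\hat q/\hat p)-\log(1+q/p)\to0$ in probability.

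Both logarithms are uniformly integrable. Indeed $\mathbb E[q/p]\le1$, and Lemma A.1 gives

$$\mathbb E\sqrt{\hat q/\hat p}\le\int p\sqrt{KQ/KP}\le\Big(\int p^2/KP\Big)^{1/2}.$$

So the convergence holds in $L^1$. Finally, the average of $\log(1+q/p)(X_i)$ has variance at most $1/n$, because $\log^2(1+b)\le b$. This handles the first term of $K_n$, and the second is symmetric. □

**Proof of Theorem 2.2:** Put $A=500/\delta$, $\omega=\delta/3200$ and $D=12\sqrt A$. Clearly $P(B)\ge1-\delta$ for large $k$. Constants $C$ depend only on $\delta$ and $m$. The constants $c,k_0,n_0$ are chosen last.

Let $s=\max_l\sigma_l^2$, so that $G/m\le K\le G$ and $\varepsilon=1/n$. We have $GP=(1-\omega)u_1+\omega u_\tau(\cdot-\mu)$. Define

$$w=\frac k2\log\frac{s+\tau}s,\qquad z=\log n-w,\qquad\Delta=\frac k2\log\frac{s+1}{s+\tau},$$

$$\kappa=\frac{k\tau}{s+\tau},\qquad\Theta=\frac{ks}{(s+\tau)(s+1)}.$$

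Thus $nu_\tau(0)=e^z$ and $nu_1(0)=e^{z-\Delta}$. For $\tau>0$, concavity of the logarithm gives $\Delta\ge\frac\kappa2\log\frac1\tau$. So for a small absolute $\tau_0$,

$$\Delta\ge1600\kappa,\qquad\frac k{2(s+\tau)}\ge\Delta\ge\frac{k(1-\tau)}{2(s+1)}\ge\frac\Theta4.\tag{5}$$

If $s\ge\tau$ then $w\le\kappa$. If $s<\tau$ then $\kappa>k/2$.

*Case 1: $z\le\Delta/8$.* Here the samples of the wide mode have almost no neighbors. If $s\ge\tau$ then $\Delta\ge z+w=\log n$, and otherwise $\Delta\ge k$. So $\Delta$ is as large as we wish.

By (5) and $D\ge3$, we have $nKP\le e^{z-\Delta}$ on $B$. Deleting the generated points in $B$ therefore reduces each of $F$ and $S$ by at most $e^{z-\Delta}$.

Let $Q(B)\ge\delta$, and write $Q|_{B^c}=tQ'$ with a distribution $Q'$ and $t\le1-\delta$. Define $U,W$ for $Q'$ as in Lemma A.4, and put $J=\mathbb E[W/(U+W)]$. Then

$$\Gamma(Q)\le\Gamma(Q')-\delta J+2e^{z-\Delta}.\tag{6}$$

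We next bound $J$ from below. By $\log(1+x)\le x$ and exchangeability,

$$S(Q')\le\mathbb E\int\frac{K(X_1-y)}{KQ'_n(y)}\,Q'_n(dy).$$

The integral is at most $W\le n$. By Lemma A.2 it is also at most $m\rho_0$, since $u_0=G$. Hence it is at most $\min(W,b)$, where $b=\min(n,m\rho_0)\le me^{z_++\kappa}$ and $z_+=\max(z,0)$. Also $F(Q')\le\mathbb E\log(1+W)$.

Both $\min(W,b)$ and $\log(1+W)$ are at most $\sqrt{1+b}\;W/\sqrt{1+W}$. Moreover $\mathbb EW\le e^z$ and $\mathbb E[U\mid X_1,W]\le1+e^z$. Cauchy–Schwarz, followed by Jensen's inequality in $U$, gives

$$\Gamma(Q')^2\le4(1+b)\,e^z\,\mathbb E\frac W{1+W}\le Ce^{z+2z_++\kappa}J.\tag{7}$$

For the generator $N(\mu,\tau I)$, use $\log(1+x)\ge x/(1+x)$ in $S$, and then Jensen's inequality given $X_1,Y_1$. This yields

$$\Gamma^*\ge\frac{n\,\mathbb EK(X_1-Y_1)}{2+2e^z}\ge\frac{\omega\,n\,(1+2\tau/s)^{-k/2}}{m\,(2+2e^z)}\ge\frac{e^{z-z_+-\kappa/2}}C .$$

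If $\Gamma(Q')\le\Gamma^*/2$, apply (6) directly. Otherwise combine (6) with (7). In both cases,

$$\Gamma^*-\Gamma(Q)\ge e^z\big(C^{-1}e^{-4z_+-2\kappa}-2e^{-\Delta}\big).$$

The right side does not depend on $Q$. It is positive because $4z_++2\kappa\le3\Delta/4$. This settles Case 1.

*Preparation for $z>\Delta/8$.* We now have $s\ge\tau/(ck)$, since otherwise $n\le(ck)^{k/2}$ would give $z<0$. From here on we compute $R$, $\ell$ and the integrals in Lemma A.1 with $G$ in place of $K$. This changes the errors in Lemmas A.1 and A.3 by at most $C$. In (4) we have $kb/2\le\Theta$ for $\lambda\in\{\tau,1\}$. So Jensen's inequality gives

$$\int\log\Big(1+\frac{GQ}{GP+\varepsilon}\Big)\,dN\le\Theta+C\quad\text{for either component }N\text{ of }P.\tag{8}$$

Put $y=\min(k,z/2)$. We claim that

$$R(u_\tau)\ge\tfrac14e^{y/12}\qquad\text{if }s\ge50\tau.\tag{9}$$

Indeed, in this case $w\le k/100$ and $w\le\kappa\le z/200$, so $w\le y/100$. Take $\alpha=y/k$ and $Q=\gamma_{\alpha s}$. The ball $|x|^2\le\alpha sk$ has $Q$-mass at least $1/2$. On this ball $nu_\tau\ge e^{z-y/2}\ge e^y$, and

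$$\log\frac{u_\tau}{GQ}\ge-w+\frac k2\Big(\log(1+\alpha)-\frac{\alpha^2}{1+\alpha}\Big)\ge-w+\frac y2\Big(\log2-\frac12\Big)\ge\frac y{12}.$$

So (9) follows from (2). We also note that $s>6A$ implies $w\le z$, and hence $z\ge\frac12\log n$.

*Case 2: $z>\Delta/8$, $s>6A$ and $z\ge Ak/s$.* Here $k/s\le2y/A$, and $y$ is as large as we wish. Any distribution $Q$ on $B$ has $GQ\ge e^{-8k/s}$ on $B$. Together with (8) and (9), this gives

$$\ell(B)\le16y/A+C,\qquad\sup F\le2y/A+C,\qquad\ell(\mathbb R^k)\ge y/12-C.$$

Hence $\delta(\ell(\mathbb R^k)-\ell(B))-\sup F\ge\delta y/24-C$, and Lemma A.3 applies.

*Case 3: $z>\Delta/8$, and either $s\le6A$ or $z<Ak/s$.* Here $\Theta$ is as large as we wish. If $s\le6A$, this follows from $\Theta\ge k/(7A(1+ck))$. If $s>6A$, it follows from $\Theta\ge k/(4s)\ge z/(4A)$. Write $R_\tau=R(u_\tau)$.

*Step 1: the narrow mode offers a larger reward.* We show that

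$$1+R(u_1)\le Ce^{-\Theta/800}R_\tau.\tag{10}$$

Take $r,M$ from Lemma A.5 with $\lambda=\tau$, and let $E=\{|x|\le r\}$. On $E$,

$$\log\frac{u_\tau}{u_1}\ge\Delta-\frac{4\tau+2s}{4\tau+3s}\cdot\frac{k(1-\tau)}{2(s+1)}\ge\frac\Delta4\ge\frac\Theta{16}.$$

For $s\ge4\tau$, the middle inequality holds by (5), since the first fraction is at most $3/4$. For $s<4\tau$, it holds because $\Delta\ge k$. Consequently $R(u_1,E)\le e^{-\Theta/16}R_\tau$.

Outside $E$, (3) gives $R(u_1,E^c)\le\min\{\rho_1,nu_1(r)\}$. If $s>6A$, this is at most $e^{z-k/6}\le1$. If $s\le6A$, then $M\le C\Theta$. We also have $\log(\rho_\tau/\rho_1)\ge(1-\tau)\Theta/8\ge\Theta/16$. In this case Lemma A.5 gives $R(u_1,E^c)\le C\Theta^2e^{-\Theta/16}R_\tau$.

It remains to bound $R_\tau$ from below. If $s\ge50\tau$, then (9) and $y\ge\Theta/64$ give $R_\tau\ge e^{\Theta/768}/4$. If $s<50\tau$, then $z>200\kappa>k$, so $nu_\tau(r)\ge e^{k/2}$. Lemma A.5 then gives $R_\tau\ge e^{\Theta/16}/(C\Theta^2)$. This proves (10).

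*Step 2: the reward is collected near the mode.* We show that

$$\log R_\tau\le4A\Theta,\qquad R\big(u_\tau,\{|x|^2>14Ak\}\big)\le1.\tag{11}$$

If $s>6A$, both claims follow from the first bound in (3) and $z<Ak/s$. If $s\le6A$, then $\log\rho_\tau\le(s+1)\Theta/6$, which gives the first claim. For the second, on the given set

$$u_\tau=2^{k/2}e^{-|x|^2/4(s+\tau)}\,u_{2\tau+s}\le(2/e)^{k/2}u_{2\tau+s},$$

and $R(u_{2\tau+s})\le(4/3)^{k/2}$.

*Step 3: improving a generator.* Let $q=Q(B)\ge\delta$. By (11), $R(GP,B)\le R(u_1)+1$. Also $R(GP)\le R(u_1)+R_\tau$. Lemma A.3 and (10) give

$$S(Q)\le\log R_\tau-\delta\Theta/800+C.$$

By (10) and (11), there is a distribution $Q^*$ on the ball $|x-\mu|^2\le14Ak$ such that $GQ^*+\varepsilon\le4u_\tau(\cdot-\mu)/R_\tau$ holds $Q^*$-almost everywhere. Put $\eta=\omega/(4A)$ and

$$\tilde Q=\eta\,Q|_B+(1-\eta q)\,Q^*.$$

On that ball, the choice of $D$ and the bounds $w\le k/(2s)$ and $\Theta\le k/s$ give

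$$G(Q|_B)\le e^{-(1+22A)k/2s}\le u_\tau(\cdot-\mu)/R_\tau.$$

Therefore

$$S(\tilde Q)\ge(1-\eta)\log(\omega R_\tau/5)-C\ge\log R_\tau-\omega\Theta-C.$$

To compare the first terms, let $F_1(\nu)=\int\log(1+G\nu/(GP+\varepsilon))\,d\gamma_1$. This functional is subadditive in $\nu$. By (4) and Jensen's inequality, $F_1(Q|_{B^c})\le\log3$. Also $F_1(Q|_B)\le F_1(\tilde Q)+\log(1/\eta)$. Applying (8) to the narrow component, which has weight $\omega$, we obtain $F(Q)\le F(\tilde Q)+\omega\Theta+C$.

Altogether,

$$\Gamma^*-\Gamma(Q)\ge\Gamma(\tilde Q)-\Gamma(Q)\ge\delta\Theta/1600-C\ge1.\qquad\square$$

**Proof of Theorem 2.3:** Constants $c,C>0$ are absolute, and $k$ is large. Let $Z$ have density $K$, and let $H$ be the event $\{|Z|^2\le20\sqrt k\}$.

*Step 1: consequences of the assumptions.* Let $X\sim\gamma_1$ be independent of $Z$. By Chebyshev's inequality, $\mathbb P(|X|^2\le k+4\sqrt k)\ge7/8$. By (A3), $\mathbb P(|X+Z|^2\le k+4\sqrt k)\ge3/8$.

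Given $Z$, the variable $|X+Z|^2$ has mean $k+|Z|^2$ and variance $2k+4|Z|^2$. So outside $H$ the last event has conditional probability at most $1/8$. Hence $\mathbb P(H)\ge1/4$.

For $P=Q=\gamma_1$, both $F$ and $S$ are at most $(2\pi)^{-k/2}/\varepsilon$. So (A4) gives $\varepsilon\le2(2\pi)^{-k/2}$. Let $V(r)$ be the volume of a ball of radius $r$. By Stirling's formula,

$$c\,k^{-1/2}(2\pi e\lambda)^{k/2}\le V(\sqrt{\lambda k})\le(2\pi e\lambda)^{k/2}.$$

Since $K\le n\varepsilon$, it follows that

$$\mathbb P(|Z|^2\le t)\le2n\,(et/k)^{k/2}.\tag{12}$$

*Step 2: radial convolutions.* Let $\Phi(y)$ be the average of $e^{y\xi_1}$ over unit vectors $\xi$. By (A2),

$$K\gamma_\lambda(x)=\gamma_\lambda(x)\,\mathbb E\big[\Phi(|x||Z|/\lambda)\,e^{-|Z|^2/2\lambda}\big].\tag{13}$$

We use the product formula $\Phi(y)=\prod_i(1+y^2/j_i^2)$, where the $j_i$ are the positive zeros of the Bessel function $J_{k/2-1}$. These satisfy $\sum j_i^{-2}=1/(2k)$ and $\sum j_i^{-4}=1/(2k^2(k+2))$; see [11, Chapter XV]. Thus $\Phi$ is increasing on $[0,\infty)$, $\Phi\ge1$, and

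$$\log\Phi(y)\ge\frac{y^2}{2k}-\frac{y^4}{4k^3}.\tag{14}$$

Restrict the expectation in (13) to $H$, and apply Jensen's inequality and (14). The quadratic terms cancel on averaging over $x\sim\gamma_\lambda$. This gives $\mathrm{KL}(\gamma_\lambda\|K\gamma_\lambda)\le C$ for $\lambda\ge1/8$. By convexity, $\mathrm{KL}(P\|KP)\le C$. With $p$ the density of $P$, Lemma A.1 now gives, for all $Q$,

$$F(Q)\le\int p\log\frac{KP+KQ}p+\mathrm{KL}(P\|KP)+\log4\le C.$$

Put $g_\lambda=\sqrt{\gamma_\lambda}$ and

$$a_\lambda:=\langle g_\lambda,Kg_\lambda\rangle=\mathbb E\,e^{-|Z|^2/8\lambda}.$$

This is increasing in $\lambda$, and $a_{1/8}\ge\frac14e^{-20\sqrt k}$. Since $g_\lambda$ is a multiple of $\gamma_{2\lambda}$, (13) gives $Kg_\lambda\ge a_{\lambda/2}\,g_\lambda$ everywhere. For $|x|^2\ge\lambda k$ and $\lambda\ge1/8$, (13) and (14) give

$$Kg_\lambda\ge c\,g_\lambda\,\mathbb E\big[e^{-|Z|^2/8\lambda};H\big]\ge\tfrac c4\,a_\lambda\,g_\lambda.$$

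The last step holds because the integrand and the indicator of $H$ are both non-increasing in $|Z|$. By (3),

$$R\big(\gamma_\lambda,\{|x|^2\ge\lambda k\}\big)\le C/a_\lambda,\qquad R(\gamma_{1/4})\le e^{C\sqrt k}.\tag{15}$$

*Step 3: the reward in $B$.* By (13), $e^{|x|^2/2\lambda}K\gamma_\lambda(x)$ is radial and increasing. The shell $r^2\le|x|^2\le r^2+1$ has volume at least $kV(r)/(2r^2)$, and $K\gamma_\lambda$ has integral 1. So for $\lambda\in\{1/8,1\}$,

$$K\gamma_\lambda(x)\le\frac{C|x|^2}{k\,V(|x|)}.$$

This bound decreases in $|x|$, and on $B$ we have $|x-\mu|\ge2\sqrt k\ge|x|$. Hence, for $1/4\le\lambda\le4$, we have $KP\le C\sqrt k\,\gamma_\lambda$ on $B\cap\{\lambda k\le|x|^2\le\lambda k+1\}$. At most $4k$ such shells cover $B\cap\{|x|^2\ge k/4\}$.

On $\{|x|^2<k/4\}$ we have $KP\le C(2\pi)^{-k/2}\le C(e/4)^{k/2}\gamma_{1/4}$. By (15) and subadditivity,

$$1+R(KP,B)\le Ck^{3/2}/a_{1/4}.$$

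*Step 4: the reward on a thin shell.* Let $Q$ be uniform on $\{k/8\le|x-\mu|^2\le k/8+1\}$, and put $h=(2\pi e/8)^{-k/2}$. By (13) and (14), $KP\ge ch$ on this shell.

The density of $Q$ is at most $C\sqrt{kh}\,g_{1/8}(\cdot-\mu)$, so $\int KQ\,dQ\le Ckh\,a_{1/8}$. Also $\varepsilon\le2(e/8)^{k/2}h\le h\,a_{1/8}$. Markov's inequality and (2) give

$$R(KP)\ge c/(k\,a_{1/8}).$$

*Step 5: comparison.* Apply (12) with $t=6\log k$. The bound on $n$ gives

$$a_{1/8}\le k^{-3}a_{1/4}+2\cdot2^{-k}\le2k^{-3}a_{1/4}.$$

Therefore $\ell(\mathbb R^k)-\ell(B)\ge\frac12\log k-C$. Since $\sup F\le C$, Lemma A.3 applies for $k\ge k_0(\delta)$. □

**Proof of Theorem 2.4:** Let $s=\eta/k$ with $\eta$ small. Constants $C$ depend only on $\tau$. Let $d:\mathbb R^k\to[1/4,3/4]$ be 1-Lipschitz, and put $f=1-d$. We bound two weighted ratios, uniformly in $Q$.

First, $\gamma_\lambda\le(1+s/\tau)^{k/2}\gamma_{\lambda+s}$ for $\lambda\ge\tau$. By Lemma A.1,

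$$\mathbb E\int d\,\frac{GQ_n}{GP_n}\,dP_n\le\int d\,\frac{GQ}{GP}\,dP\le e^{\eta/2\tau}\int d(x)\,(\gamma_s*Q)(x)\,dx\le\int d\,dQ+C\sqrt\eta.\tag{16}$$

Second, consider one component of $P$, translated to $\gamma_\lambda$. Let $\theta=(2\lambda+s)/(2\lambda+2s)$ and $h(y)=\sqrt{f(y/\theta)}$. With $\zeta\sim\gamma_{s/\theta}$, completing the square gives

$$G(h\nu_\lambda)(x)=\sqrt{u_\lambda(x)}\;\mathbb E\sqrt{f(x+\zeta)}\ge(1-C\sqrt\eta)\sqrt{u_\lambda(x)f(x)}.$$

We have $\rho_\lambda\le e^{\eta/8\tau}$ and $v_\lambda/\theta^2=\lambda+O(s)$. Arguing as in (1),

$$\langle h\nu_\lambda,G(h\nu_\lambda)\rangle\le\int h^2\sqrt{u_\lambda}\,d\nu_\lambda=\rho_\lambda\int f\,d\gamma_{v_\lambda/\theta^2}\le\int f\,d\gamma_\lambda+C\sqrt\eta.$$

Apply Lemma A.2 to $Q_n$, and average over the components of $P$. Since $\mathbb E\,GP_n=GP$, this yields

$$\mathbb E\int f\,\frac{GP_n}{GQ_n}\,dQ_n\le\int f\,dP+C\sqrt\eta.\tag{17}$$

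Now use $\log(1+b)\le-\log d-f+d\,b$ in $F$, and $\log(1+b)\le-\log f-d+f\,b$ in $S$. By (16) and (17) the linear terms cancel, leaving

$$L_n(P,Q)\ge\int\log d\,dP+\int\log(1-d)\,dQ-C\sqrt\eta.$$

Take $d=(1+t\psi)/2$, with $\psi$ as in the definition of $\beta$ and $t=\beta(P,Q)/4\le1/2$. Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and take the supremum over $\psi$. This gives

$$L_n(P,Q)\ge-\log4+\beta(P,Q)^2/8-C\sqrt\eta.$$

Choose $\eta$ so small that $C\sqrt\eta\le\delta^2/32$ and that Theorem 2.1 applies with accuracy $\delta^2/32$. For $n\ge(C'k)^{k/2}$, with $C'=C'(\delta,\tau,D)$, that theorem gives $L_n(P,P)\le-\log4+\delta^2/32$. The hypothesis on $Q$ then implies $\beta(P,Q)^2/8\le\delta^2/8$. □
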